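# Efficient Contextual Bandit Learning with $\tilde O(\sqrt{dL^*})$ Surrogate Regret at Every Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an efficient algorithm for contextual bandits with adversarial contexts and costs. Its expected regret against the cost-sensitive hinge loss of $d$-dimensional linear predictors is $\tilde O(\sqrt{dL^*}+d)$, where $L^*$ is the loss of the competitor. The bound is optimal up to logarithmic factors. It is free of the number of actions $K$, and one run satisfies it for all margins down to $1/\mathrm{poly}(T)$. Over long horizons, the amortized time per round is $O(Kd+d^2)$. For the hinge loss, this settles the problem of adapting to the margin left open by Foster and Krishnamurthy (2018), and it shows that efficiency costs at most logarithmic factors in regret. The guarantee extends to a general family of convex surrogates. We also give a closed-form algorithm with regret $\tilde O(d\sqrt{L^*}+d^2)$ with high probability.

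## 1 Introduction

In the adversarial contextual bandit problem, a learner is shown a sequence of contexts and answers each with one of $K$ actions. Every action has a cost in $[0,1]$, and only the cost of the chosen action is revealed. No statistical assumption is made on the contexts or the costs.

For $N$ policies, Exp4 (Auer et al., 2002) has regret $O(\sqrt{KT\ln N})$ over $T$ rounds. Allen-Zhu et al. (2018), answering a question of Agarwal et al. (2017), replaced $T$ by the cost of the best policy. McMahan and Streeter (2009) replaced $K$ by a measure of disagreement among the policies. All of these methods enumerate the class, which takes exponential time for policies with $d$ parameters. As in supervised learning, a natural remedy is to compete with a convex surrogate of the cost.

Surrogates were first used in bandit multiclass prediction, where one action is free and all the others cost 1. The Banditron (Kakade et al., 2008) has $O(T^{2/3})$ surrogate regret, and Abernethy and Rakhlin (2009) asked for an efficient algorithm with rate $\sqrt T$. Such algorithms were found for several losses by Beygelzimer et al. (2017), Foster et al. (2018) and van der Hoeven (2020). They use the fact that a correct prediction reveals the whole cost vector, which fails for general costs.

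General costs were handled by Foster and Krishnamurthy (2018), whose work is the closest to ours. For unit-norm predictors and features, their Hinge-LMC algorithm has regret $\tilde O(\gamma^{-1}\sqrt{dT})$ against the cost-sensitive hinge loss at margin $\gamma$. The margin must be chosen in advance, and the bound is vacuous for $\gamma\le\sqrt{d/T}$. Moreover, every round runs Langevin Monte Carlo on a potential built from the entire history. They leave open how to adapt to the margin, and how computation trades off against surrogate regret.

Other efficient methods rely on an optimization oracle together with a stochastic assumption. Foster and Krishnamurthy (2021) obtain small-loss bounds when the expected costs are realizable. Banihashem and Hajiaghayi (2026) obtain $\sqrt T$ regret given samples from the context distribution. We make neither assumption.

In this paper, we show that the optimal regret against the hinge loss is $\tilde\Theta(\sqrt{dL^*}+d)$, with the margin appearing only inside a logarithm. Our algorithm, Step-or-Cut, is preconditioned gradient descent whose preconditioner is recomputed only $\tilde O(\sqrt{dT}+d)$ times. It uses no forced exploration. The main observation is that an importance-weighted gradient can be large only when the iterate is close to a kink of the loss, and that the kink then pays for the round.

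## 2 Definitions and Settings

We write $[z]_+=\max(z,0)$ and $[K]=\{1,\dots,K\}$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_S=\sqrt{v^\top Sv}$ for positive definite $S$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors. Running times count arithmetic operations. We assume $T\ge3$.

For $t=1,\dots,T$:

1. The adversary reveals a context and fixes a hidden cost vector $c_t\in[0,1]^K$. Both may depend on the learner's past actions.
2. The learner draws an action $a_t$ from a distribution $p_t$.
3. The learner pays and observes $\ell_t=c_t(a_t)$.

The learner's total cost is $M_T=\sum_t\ell_t$. We write $\mathbb E_t$ for the expectation over $a_t$, given the past, the current context and $c_t$.

Competitors lie in a compact convex set $\mathcal U\subset\mathbb R^d$ with nonempty interior. The context of round $t$ determines weights $h_t(a,u)$, known to the learner. We call $h$ a *convex surrogate* if every $h_t(a,\cdot)$ is convex and nonnegative on $\mathcal U$ and, for a known $H$,

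$$1\le\sum_{a=1}^K h_t(a,u)\le H\qquad\text{for all }u\in\mathcal U. \tag{1}$$

The cumulative surrogate loss of $u$ is

$$L_T(u)=\sum_{t=1}^T\sum_{a=1}^K c_t(a)\,h_t(a,u).$$

By (1), it upper bounds the cost of the policy that plays $a$ with probability proportional to $h_t(a,u)$.

## 3 A Family of Surrogate Losses

In the examples below, $\mathcal U$ is the ball of radius $R\ge1$ around the origin. The context consists of features $\phi_t(a)\in\mathbb R^d$ with $\sum_a\phi_t(a)=0$ and $\|\phi_t(a)\|\le1$.

The cost-sensitive *hinge loss* used by Foster and Krishnamurthy (2018) is given by

$$h_t(a,u)=\tfrac1K\,[1+\langle u,\phi_t(a)\rangle]_+ . \tag{2}$$

It satisfies (1) with $H=1+R$. A unit vector $v$ at margin $\gamma$ corresponds to $u=v/\gamma$, so $\mathcal U$ covers all margins $\gamma\ge1/R$.

By Jensen's inequality, $[1+z]_+$ may be replaced by any nonnegative convex function that equals 1 at zero. This covers the squared hinge loss and the base-2 logistic loss, with $H$ polynomial in $R$.

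Another example is a class of *affine policies* $\pi_t(a,u)=\pi^0_t(a)+\frac1K\langle u,\phi_t(a)\rangle$, where $\pi_t^0$ is any distribution. We take $h_t=[\pi_t]_+$. If $\pi_t(\cdot,u)$ is a distribution on the contexts that occur, then $L_T(u)$ is the actual cost of that policy. Our bounds are then ordinary regret bounds, and the learner need not know which parameters will turn out to be valid.

Two standard constructions show what can be hoped for.

**Theorem 1.** *Consider the hinge loss with $K$ even, $d\ge2$ and $R\ge8\sqrt d$. The following hold for every algorithm.*

1. *If $d\le L\le T/2$, some fixed sequence has $\min_uL_T(u)\le L$ and $\mathbb E[M_T]-\min_uL_T(u)\ge\sqrt{dL/8}$.*
2. *Some fixed sequence has $\min_uL_T(u)=0$ and $\mathbb E[M_T]\ge\frac12\min\big\{T,\ \lfloor d/2\rfloor\,\lfloor\log_2\frac{R}{4\sqrt d}\rfloor\big\}$.*

The proof is in Appendix B. We will match both bounds up to logarithmic factors.

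## 4 The Step-or-Cut Algorithm

For a convex function $F$ on $\mathcal U$, let $q_F$ be the distribution with density proportional to $e^{-F}$. The algorithm occasionally calls a *moment oracle*. If $q_F$ has mean $\mu$ and covariance $\Sigma$, the oracle returns $(\hat\mu,S)$ with

$$\tfrac14S\preceq\Sigma\preceq S,\qquad\|\hat\mu-\mu\|_{S^{-1}}\le\rho . \tag{3}$$

Appendix A implements the oracle in polynomial time. Without trying to optimize constants, we set

$$\kappa=2^7,\qquad\rho=2^{-9},\qquad D=d\ln(HT),\qquad N=\lceil2D/\rho^2\rceil .$$

---

**Algorithm 1: Step-or-Cut**

Initialize $\eta=\rho^2$, $F=0$, $n=0$, $Q=0$. While rounds remain, run the following *batch*.

1. Obtain $(\hat\mu,S)$ for $q_F$. Set $\theta=0$ and $W=0$.
2. Repeat the following for successive rounds $t$.
   - Set $w_t=\hat\mu-8S\theta$. Draw $a_t$ with $p_t(a)\propto h_t(a,w_t)$. Observe $\ell_t$ and add it to $Q$.
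   - Let $m_t=h_t(a_t,w_t)$, and let $g_t$ be a subgradient of $h_t(a_t,\cdot)$ at $w_t$.
   - **Step round.** If $\|g_t\|_S\le\kappa m_t$, add $\eta\ell_tg_t/m_t$ to $\theta$.
   - **Cut round.** Otherwise add $\ell_t$ to $W$. If $\ell_t>0$, set $\tau=t$ with probability $\ell_t/W$.
   - Leave the loop if $\|\theta\|_S^2+\eta W\ge\rho^2$, or $Q\ge D/\eta^2$, or $t=T$.
3. Increase $n$ by one and update
$$F(u)\leftarrow F(u)+\langle\theta,u\rangle+\kappa\eta W\,\frac{[\langle g_\tau,u-w_\tau\rangle]_+}{\|g_\tau\|_S}.$$
4. If $Q\ge D/\eta^2$, halve $\eta$ and reset $F,n,Q$ to zero. Otherwise, if $n=N$, reset $F,n$ to zero.

*Remark:* here and below, terms involving $\tau$ are zero when $W=0$.

---

The rounds between consecutive resets of $F$ form an *epoch*. The rounds that share a value of $\eta$ form a *phase*. The *progress* of a batch is the final value of $P=\|\theta\|_S^2+\eta W$, and the batch is *full* if $P\ge\rho^2$.

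To see why there are two kinds of rounds, consider the ratio

$$r_t(u)=\frac{h_t(a_t,u)}{m_t}\ \ge\ \Big[1+\frac{\langle g_t,u-w_t\rangle}{m_t}\Big]_+ . \tag{4}$$

The inequality follows from convexity and nonnegativity. By (1), the expectation of $\ell_tr_t(u)$ is at most the surrogate loss of $u$ in round $t$. The difficulty is that $g_t/m_t$ may be arbitrarily large.

When $g_t/m_t$ is small in the norm given by $S$, we take a gradient step. When it is large, the kink in (4) passes near the center of $q_F$. A constant fraction of $q_F$ then has an estimated loss much larger than the learner's cost, and we reduce the weight of that part. Only one randomly chosen kink is stored per batch, so $F$ has a short description.

The outer loop is continuous exponential weights, as in Hinge-LMC, which also samples actions in proportion to hinge weights. Log-concavity was used to obtain small-loss bounds for linear bandits by Ito et al. (2020); see also Sakaue (2026b) for small-loss regret in online convex optimization. Restarting once the regret is negative is a device from bandit convex optimization (Bubeck et al., 2017).

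With each batch we associate the convex function

$$f(u)=\eta\sum_{t\text{ step}}\ell_t\Big(1+\frac{\langle g_t,u-w_t\rangle}{m_t}\Big)+\kappa\eta W\,\frac{[\langle g_\tau,u-w_\tau\rangle]_+}{\|g_\tau\|_S}. \tag{5}$$

It differs from the increment of $F$ by a constant, so it induces the same update of $q_F$.

**Lemma 1.** *Consider a batch with initial distribution $q$, total cost $M$ and progress $P$. Every $w_t$ in the batch lies in the interior of $\mathcal U$, and for every outcome of $\tau$,*

$$\ln\mathbb E_{u\sim q}\,e^{-f(u)}\le-\eta M+4\kappa^2\eta^2M-P+\rho^2/4 .$$

We prove Lemma 1 at the end of Subsection 4.1. Its first claim ensures that $p_t$ and $g_t$ are well defined. The second shows that every full batch earns a constant surplus. This is why constant accuracy suffices in (3), and why $F$ can be discarded after $N$ batches.

**Theorem 2.** *For every convex surrogate and every $u\in\mathcal U$, with $L=\mathbb E[L_T(u)]$, Step-or-Cut satisfies*

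$$\mathbb E[M_T]\le L+O\Big(\sqrt{dL\ln(HT)}+d\ln(HT)\Big).$$

*Each round uses $K$ evaluations of $h_t$, one subgradient and $O(K+d^2)$ further operations. The oracle is called $O(\sqrt{DM_T}+D)$ times in total, always on the sum of a linear function and at most $N$ hinges.*

For the hinge loss, Appendix A gives total running time

$$O\big(T(Kd+d^2)\big)+\sqrt T\cdot\mathrm{poly}(d,\ln(RT)).$$

The first term dominates once $T$ exceeds a polynomial in $d$ and $\ln R$.

Taking $R=T$, one run has regret $O(\sqrt{dL\ln T}+d\ln T)$ against every unit predictor at every margin $\gamma\ge1/T$. By Theorem 1, the leading term is optimal up to a factor $\sqrt{\ln T}$, and a logarithmic dependence on the margin is necessary.

For bandit multiclass prediction with $k$ classes and examples $x_t\in\mathbb R^m$, take $\phi_t(a)=(e_a-\frac1k\mathbf 1)\otimes x_t$. We obtain the mistake bound $L+\tilde O(\sqrt{kmL}+km)$ for the sum-to-zero hinge loss of Lee et al. (2004). Beygelzimer et al. (2017) ask for a bound of this form for a different family of multiclass losses, which our theorem does not cover.

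Subsection 4.1 proves Theorem 2. Subsection 4.2 gives an algorithm for the hinge loss that needs no oracle.

### 4.1 Proof of Theorem 2

For each batch $b$, define the nonnegative function

$$G_b(u)=\sum_{t\text{ step}}\ell_tr_t(u)+W\,r_\tau(u).$$

On a cut round, $1/m_t>\kappa/\|g_t\|_S$. Hence (4) and (5) give

$$f_b(u)\le\eta\,G_b(u)\qquad\text{for all }u\in\mathcal U. \tag{6}$$

Let $G=\sum_bG_b$, and let a bar denote the average of a function under the uniform distribution on $\mathcal U$. We start with an inequality that holds on every run.

**Lemma 2.** *For all $u\in\mathcal U$,*

$$M_T\le G(u)+\frac{\bar G}{HT}+O\big(\sqrt{DM_T}+D\big).$$

*Moreover, the number of batches is $O(\sqrt{DM_T}+D)$.*

*Proof.* Fix an epoch with cost $M_e$ and $n$ full batches. At most one of its batches is not full. Let $\Phi$ and $G_e$ be the sums of $f_b$ and $G_b$ over the epoch. The normalizing constants of the successive distributions telescope, so Lemma 1 gives, for $v$ uniform on $\mathcal U$,

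$$\ln\mathbb E_v\,e^{-\Phi(v)}\le-\eta M_e+4\kappa^2\eta^2M_e-\tfrac34\rho^2n+\tfrac14\rho^2 .$$

For a lower bound we use the shrinking argument of Blum and Kalai (1999). Put $\alpha=1/(HT)$. The set $(1-\alpha)u+\alpha\,\mathcal U$ occupies a fraction $\alpha^d=e^{-D}$ of $\mathcal U$. Convexity of $\Phi$, Jensen's inequality and (6) give

$$\ln\mathbb E_v\,e^{-\Phi(v)}\ge-D-(1-\alpha)\Phi(u)-\alpha\bar\Phi\ge-D-\eta G_e(u)-\eta\alpha\bar G_e .$$

Combining the two bounds,

$$M_e\le G_e(u)+\alpha\bar G_e+4\kappa^2\eta M_e+\frac{D+\frac14\rho^2-\frac34\rho^2n}{\eta}. \tag{7}$$

Within a phase, every epoch except the last has $n=N$. Since $D\ge1$, the final term of (7) is negative for these epochs. For the last epoch it is at most $2D/\eta$. The cost of the phase is at most $D/\eta^2+1\le2D/\eta^2$. Therefore the last two terms of (7), summed over the phase, are at most $(8\kappa^2+2)D/\eta$.

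Let $\eta_*$ be the rate of the last phase. Either $\eta_*=\rho^2$, or a phase with rate $2\eta_*$ was completed, in which case $M_T\ge D/(4\eta_*^2)$. Thus

$$\sum_{\text{phases}}\frac D\eta\le\frac{2D}{\eta_*}\le\frac{2D}{\rho^2}+4\sqrt{DM_T}. \tag{8}$$

This proves the first claim.

A batch with cost $M$ has $P\le(\kappa\eta M)^2+\eta M$. Since $\kappa\rho=1/4$, a full batch must have $\eta M\ge\rho^2/2$. A phase therefore contains at most $4D/(\rho^2\eta)$ full batches, and at most one other batch. The second claim follows from (8). $\square$

**Lemma 3.** *For every fixed $u\in\mathcal U$, we have $\mathbb E[G(u)]\le\mathbb E[L_T(u)]\le HT$.*

*Proof.* The coins that select $\tau$ do not affect any action until the batch has ended. Given the interaction up to that time, $\tau$ equals a cut round $t$ of the batch with probability $\ell_t/W$. Hence $\mathbb E[G(u)]=\mathbb E\sum_t\ell_tr_t(u)$. By (1),

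$$\mathbb E_t[\ell_tr_t(u)]=\sum_{a:\,p_t(a)>0}\frac{c_t(a)\,h_t(a,u)}{\sum_{a'}h_t(a',w_t)}\le\sum_ac_t(a)\,h_t(a,u)\le H .$$

Summing over $t$ completes the proof. $\square$

*Proof of Theorem 2.* Lemma 3 and Tonelli's theorem give $\mathbb E[\bar G]\le HT$. Taking expectations in Lemma 2 and using Jensen's inequality,

$$\mathbb E[M_T]\le L+1+O\Big(\sqrt{D\,\mathbb E[M_T]}+D\Big).$$

Solving this quadratic inequality in $\sqrt{\mathbb E[M_T]}$ gives the regret bound.

Apart from computing $p_t$ and $g_t$, a round needs a constant number of matrix-vector products. There is one oracle call per batch, and an epoch has at most $N$ batches. $\square$

*Proof of Lemma 1.* Linear images of log-concave distributions are log-concave. A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1 and satisfies $\Pr(|X|>s)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5).

The density bound gives $\mathbb E|X|\ge\int_0^{1/2}(1-2s)\,ds=1/4$. The tail bound gives $\mathbb E|X|^j\le e\cdot j!$ for all $j$. Consequently,

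$$\mathbb E[X]_+\ge\tfrac18,\qquad \mathbb E\,e^{sX}\le1+\frac{s^2}2+\frac{e|s|^3}{1-|s|}\le e^{s^2}\quad\text{for }|s|\le\tfrac18 . \tag{9}$$

*Location of the iterates.* At the start of each round of the batch, $\|\theta\|_S<\rho$. By (3), $\|w_t-\mu\|_{S^{-1}}\le9\rho\le1/32$.

Take any $z$ with $\|z\|_S=1$, and let $Y=\langle z,u-w_t\rangle$ for $u\sim q$. The standard deviation of $Y$ lies in $[\frac12,1]$, and $|\mathbb EY|\le1/32$. By (9),

$$\mathbb E[Y]_+\ge\tfrac1{16}-\tfrac1{32}=\tfrac1{32},\qquad\mathbb E\,Y^2\le2 . \tag{10}$$

In particular, no halfspace with $w_t$ on its boundary contains $\mathcal U$. So $w_t$ is an interior point.

A round increases $\|\theta\|_S$ by at most $\kappa\eta$ and $\eta W$ by at most $\eta$. Since $\eta\le\rho^2$, at the end of the batch we have

$$\|\theta\|_S\le2\rho,\qquad\lambda:=\kappa\eta W\le2\kappa\rho^2=2^{-10}. \tag{11}$$

Write $f=\eta(M-W)+f_1+f_2$. Here $f_2$ is the hinge term of (5), and $f_1(u)=\sum_{t\text{ step}}\langle\xi_t,u-w_t\rangle$ with $\xi_t=\eta\ell_tg_t/m_t$.

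*The step rounds.* We have $w_t=\hat\mu-8S\sum_{s<t}\xi_s$, where the sum is over the earlier step rounds of the batch. Expanding $\|\theta\|_S^2=\|\sum_t\xi_t\|_S^2$ gives

$$f_1(u)=\langle\theta,u-\hat\mu\rangle+4\|\theta\|_S^2-4\sum_{t\text{ step}}\|\xi_t\|_S^2 .$$

On step rounds, $\|\xi_t\|_S^2\le\kappa^2\eta^2\ell_t$. The standard deviation of $2f_1$ is at most $2\|\theta\|_S\le1/8$. Thus (9) and (3) yield

$$
\begin{aligned}
\tfrac12\ln\mathbb E\,e^{-2f_1}&\le-\mathbb Ef_1+2\|\theta\|_S^2\\
&\le\rho\|\theta\|_S-2\|\theta\|_S^2+4\kappa^2\eta^2M\\
&\le\tfrac14\rho^2-\|\theta\|_S^2+4\kappa^2\eta^2M .
\end{aligned}
$$

*The cut rounds.* We have $f_2=\lambda[Y]_+$ with $Y$ as in (10), for $t=\tau$ and $z=g_\tau/\|g_\tau\|_S$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and then (11),

$$\tfrac12\ln\mathbb E\,e^{-2f_2}\le-\frac\lambda{32}+2\lambda^2\le-\frac\lambda{64}=-2\eta W .$$

By the Cauchy–Schwarz inequality, $\ln\mathbb E\,e^{-f_1-f_2}$ is at most the sum of these two bounds. Adding $-\eta(M-W)$ gives the lemma. $\square$

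### 4.2 A Closed-Form Algorithm

For the hinge loss, the distribution $q_F$ can be replaced by a single matrix, at the price of a factor $\tilde O(\sqrt d)$ in the leading term. In return, every round is cheap, and the bound holds with high probability for all competitors at once.

We use homogeneous coordinates. Let

$$\psi_t(a)=\tfrac1K(1,\phi_t(a)),\qquad\tilde u=(1,u),\qquad e_0=(1,0,\dots,0).$$

Then $h_t(a,u)=[\langle\tilde u,\psi_t(a)\rangle]_+$ and $\sum_a\psi_t(a)=e_0$.

---

**Algorithm 2: Step-or-Stretch**

Run phases with $\beta=\frac18,\frac1{16},\dots$. A phase starts with $\theta=0$ and $A=A_0=\mathrm{diag}(\beta^{-2},R^{-2},\dots,R^{-2})$. It ends once its cost reaches $1/(32\beta^2)$. In round $t$:

1. Set $v=A^{-1}\theta$ and draw $a_t$ with $p_t(a)\propto[\langle v,\psi_t(a)\rangle]_+$. If all these weights vanish, play action 1.
2. Set $y_t=\psi_t(a_t)/p_t(a_t)$, $\ s_t=\min\{1,\beta/\|y_t\|_{A^{-1}}\}$ and $z_t=s_ty_t$.
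3. **Step round.** If $s_t=1$, add $\ell_t(e_0-y_t)$ to $\theta$.
4. **Stretch round.** Otherwise add $\frac12\ell_ts_t(e_0-y_t)$ to $\theta$, and add $(\ell_t/\beta)\,z_tz_t^\top$ to $A$.

---

The potential $\|\theta\|_{A^{-1}}$ is that of the second-order Perceptron (Cesa-Bianchi et al., 2005). Beygelzimer et al. (2017) adapted it to bandit feedback by importance weighting both $\theta$ and $A$, and Sakaue (2026a) used a similar update to avoid projections in contextual recommendation. Our update of $A$ is normalized by the current metric, in the spirit of the rescaled Perceptron of Dunagan and Vempala (2008). Cancelling the deviations of the estimates with a negative regret term follows Lee et al. (2020).

**Theorem 3.** *Let $\delta\in(0,1)$ and $D_\delta=d\ln(RT/\delta)$. With probability at least $1-\delta$, Step-or-Stretch satisfies*

$$M_T\le L_T(u)+O\Big(D_\delta\sqrt{L_T(u)}+D_\delta^2\Big)\qquad\text{for all }\|u\|\le R .$$

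*Each round takes $O(Kd+d^2)$ operations.*

*Proof.* The running time follows from the Sherman–Morrison formula.

Fix a phase, and split its cost as $M=M_{\rm step}+M_{\rm str}$. We have $M\le1/(32\beta^2)+1\le1/(16\beta^2)$. As in (8),

$$\frac1\beta\le12\sqrt T,\qquad\sum_{\text{phases}}\frac1\beta=O\big(\sqrt{M_T}+1\big). \tag{12}$$

*The potential.* We claim that $\langle v,e_0-y_t\rangle\le0$ in every round. If some weight is positive, then $\langle v,y_t\rangle=\sum_a[\langle v,\psi_t(a)\rangle]_+\ge\langle v,e_0\rangle$. Otherwise, $\langle v,e_0-y_t\rangle=\sum_{a\ne1}\langle v,\psi_t(a)\rangle\le0$.

Both $e_0$ and $z_t$ have $A^{-1}$-norm at most $\beta$, and $A$ only grows. So round $t$ increases $\|\theta\|_{A^{-1}}^2$ by at most $4\beta^2\ell_t$. At the end of the phase, $\|\theta\|_{A^{-1}}\le1/2$.

*The norm of the competitor.* Before the update of round $t$, we have $|\langle\tilde u,z_t\rangle|\le\beta\|\tilde u\|_A$. On a stretch round, this gives

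$$\|\tilde u\|_A^2+\frac{\ell_t}\beta\langle\tilde u,z_t\rangle^2\le\Big(\|\tilde u\|_A+\frac{\ell_t}2|\langle\tilde u,z_t\rangle|\Big)^2 . \tag{13}$$

From now on, $A$ and $\theta$ denote their final values in the phase. Since $\|\tilde u\|_{A_0}\le2/\beta$, inequality (13) implies

$$\|\tilde u\|_A\le\frac2\beta+\frac12\sum_{t\text{ stretch}}\ell_t|\langle\tilde u,z_t\rangle| .$$

The bound on the potential implies

$$M_{\rm step}-\sum_{t\text{ step}}\ell_t\langle\tilde u,z_t\rangle-\frac12\sum_{t\text{ stretch}}\ell_t\langle\tilde u,z_t\rangle\le\langle\theta,\tilde u\rangle\le\tfrac12\|\tilde u\|_A .$$

We add these two inequalities and use $(x+|x|)/2=[x]_+$. With $Y_t=\ell_t[\langle\tilde u,z_t\rangle]_+$, we obtain

$$M_{\rm step}\le\sum_tY_t+\frac2\beta-\tfrac12\|\tilde u\|_A . \tag{14}$$

*Concentration.* Let $\mathcal N$ be a $(1/T)$-net of $\mathcal U$ of size at most $(3RT)^d$. Put

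$$\Lambda=\ln\frac{2T(T+2)|\mathcal N|}{\delta}=O(D_\delta),\qquad\varepsilon=4\beta\Lambda .$$

Let $L(u)$ be the surrogate loss within the phase, and suppose first that $\varepsilon\le1$.

Fix $u\in\mathcal N$ and $b>0$, and let $Y_t'=\min(Y_t,b)$. Since $s_t\le1$, we have $\mathbb E_tY_t'\le\sum_ac_t(a)h_t(a,u)$. The inequality $e^x\le1+x+x^2$ on $[0,1]$ gives

$$\mathbb E_t\,e^{\varepsilon Y_t'/b}\le\exp\Big(\frac{\varepsilon(1+\varepsilon)}b\sum_ac_t(a)h_t(a,u)\Big).$$

Whether round $t$ belongs to a given phase is known before $a_t$ is drawn. Markov's inequality for the resulting supermartingale shows that, except with probability $e^{-\Lambda}$,

$$\sum_tY_t'\le(1+\varepsilon)L(u)+b\Lambda/\varepsilon . \tag{15}$$

By a union bound, with probability at least $1-\delta/2$ this holds for all phases with $\varepsilon\le1$, all $u\in\mathcal N$ and all $b\in\{2^0,\dots,2^{T+1}\}$.

By (13), a round at most doubles the norm of $\tilde u$, so $1\le\beta\|\tilde u\|_A\le2^{T+1}$. Choose $b$ in the grid with $\beta\|\tilde u\|_A\le b\le2\beta\|\tilde u\|_A$. Then $Y_t'=Y_t$ throughout the phase, and $b\Lambda/\varepsilon\le\frac12\|\tilde u\|_A$. Now (14) and (15) give $M_{\rm step}\le(1+\varepsilon)L(u)+2/\beta$. Considering separately whether $L(u)\le M_{\rm step}$, we conclude that

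$$M_{\rm step}-L(u)\le\varepsilon M+\frac2\beta\le\frac{\Lambda/4+2}\beta . \tag{16}$$

If $\varepsilon>1$, then (16) holds trivially.

*The stretch rounds.* We have $\mathbb E_t\|y_t\|\le\sum_a\|\psi_t(a)\|\le\sqrt2$. So, with probability at least $1-\delta/2$, every round has $\|z_t\|\le3T/\delta$. A stretch round multiplies $\det A$ by $1+\beta\ell_t\ge e^{\beta\ell_t/2}$. Since $A_0\succeq R^{-2}I$,

$$M_{\rm str}\le\frac2\beta\ln\frac{\det A}{\det A_0}\le\frac{2(d+1)}\beta\ln\Big(1+\frac{9R^2T^3}{\beta\delta^2}\Big)=O\Big(\frac{D_\delta}\beta\Big). \tag{17}$$

Summing (16) and (17) over the phases and using (12) gives

$$M_T\le L_T(u)+O\big(D_\delta(\sqrt{M_T}+1)\big)\qquad\text{for all }u\in\mathcal N.$$

The function $L_T$ is $T$-Lipschitz, so passing from $\mathcal N$ to $\mathcal U$ costs at most 1. Solving for $M_T$ finishes the proof. $\square$

## 5 Discussion and Future Work

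We have determined, up to logarithmic factors, the optimal regret of adversarial contextual bandits against the hinge loss of linear predictors. It matches the small-loss rate of a $d$-armed bandit, regardless of the number of actions, and it can be attained efficiently without choosing a margin. Three questions remain.

1. Can the rate $\tilde O(\sqrt{dL^*}+d)$ be attained with $O(Kd+d^2)$ operations in every round? Theorem 2 reaches this time only after amortization, and its constants are large. Theorem 3 has a worse dependence on $d$.

2. Does the optimal rate hold with high probability, uniformly over competitors, against an adaptive adversary?

3. Foster and Krishnamurthy (2018) also prove margin bounds for nonparametric classes through the ramp loss. Our arguments need convexity and finite dimension, so they do not address adaptation to the margin in that setting.

## References

- J. Abernethy and A. Rakhlin. An efficient bandit algorithm for $\sqrt T$-regret in online multiclass prediction? *COLT*, 2009.
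- A. Agarwal, A. Krishnamurthy, J. Langford, H. Luo, and R. Schapire. Open problem: First-order regret bounds for contextual bandits. *COLT*, 2017.
- Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. *ICML*, 2018.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- A. Beygelzimer, F. Orabona, and C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. *ICML*, 2017.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM J. Comput.*, 2005.
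- J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 2008.
- D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. *COLT*, 2018.
- D. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. *NeurIPS*, 2018.
- D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.
- S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*, 2020.
- S. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.
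- C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
- Y. Lee, Y. Lin, and G. Wahba. Multicategory support vector machines. *JASA*, 2004.
- L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- H. B. McMahan and M. Streeter. Tighter bounds for multi-armed bandits with expert advice. *COLT*, 2009.
- S. Sakaue. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826, 2026a.
- S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026b.

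## Appendix A: Implementing the Moment Oracle

Suppose that $\mathcal U$ has an efficient membership test and lies between known concentric balls of radii $r\le R$. For the losses of Section 3, $r=R$.

We use the rounding and sampling algorithms of Lovász and Vempala (2006) in the following form. If $F$ is convex and $\Gamma$-Lipschitz, one can sample from $q_F$ within total variation distance $\delta$ using

$$\mathrm{poly}\big(d,\ \ln(R/r),\ \ln(2+R\Gamma),\ \ln(1/\delta)\big)$$

operations, membership tests and evaluations of $F$. The tail bound used for (9), applied to the coordinates in isotropic position, shows that $\mathrm{poly}(d,\ln(1/\delta))$ samples estimate the mean and covariance to any fixed accuracy. So the empirical mean and twice the empirical covariance satisfy (3) with probability $1-\delta$, within a time bound of the same form.

One evaluation of $F$ takes $O(Nd)$ operations. It remains to bound $\Gamma$.

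**Lemma 4.** *As long as all oracle answers satisfy (3), we have $\ln(2+R\Gamma)=O(N+d\ln(2R/r))$.*

*Proof.* Let $q$ and $q'$ be the distributions before and after a batch. Then $q'\propto q\,e^{-f_0}$, where $f_0(u)=\langle\theta,u-\mu\rangle+f_2(u)$. By (9)–(11),

$$\mathbb E_q\,e^{-2f_0}\le e^{16\rho^2},\qquad\mathbb E_q\,e^{-f_0}\ge e^{-\mathbb E_qf_2}\ge e^{-2\lambda}.$$

Hence $\mathbb E_q(q'/q)^2\le2$.

Consider a linear function with variance 1 under $q$. It falls in any given interval of length $1/8$ with $q$-probability at most $1/8$. By Cauchy–Schwarz, it does so with $q'$-probability at most $1/2$. Its variance under $q'$ is therefore at least $2^{-9}$. So a batch shrinks the covariance by a factor of at most $2^9$.

Under the uniform distribution on $\mathcal U$, a slab of width $s$ has mass at most $d(R/r)^ds/R$. The initial covariance is thus at least $R^2(r/R)^{2d}/(32d^2)$ times the identity. Throughout an epoch, it follows that

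$$S\succeq\Sigma\succeq\sigma^2I,\qquad\sigma^2=\frac{2^{-9N}R^2(r/R)^{2d}}{32d^2}.$$

Each batch increases $\Gamma$ by at most $(\|\theta\|_S+\lambda)/\sigma\le1/\sigma$. Therefore $\Gamma\le N/\sigma$. $\square$

We run each call with failure probability $1/(HT^2)$, and cap its time at the resulting bound $\mathrm{poly}(d,\ln(HT),\ln(R/r))$. If a failure makes a later operation undefined, or makes the number of calls exceed the bound of Lemma 2, the learner plays arbitrarily from then on.

Couple this implementation with an ideal one, in which every incorrect answer is replaced by the exact moments. There are at most $T$ calls, so the two runs differ with probability at most $1/(HT)$. Both $\mathbb E[M_T]$ and $\mathbb E[L_T(u)]$ change by at most 1, and Theorem 2 continues to hold.

## Appendix B: Deferred Proof

*Proof of Theorem 1.* Give half of the actions the feature $x_t$ and the other half $-x_t$. Draw an independent uniform sign $\epsilon_t$. If $\epsilon_t=1$, the first half costs 0 and the second half costs 1. Otherwise the costs are reversed.

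In such a round, every learner has expected cost $1/2$, and the surrogate loss of $u$ is $\frac12[1-\epsilon_t\langle u,x_t\rangle]_+$. Rounds not used below have zero costs. It suffices to prove each bound on average over the signs.

*Part 1.* Let $n=\lfloor2L/d\rfloor\ge L/d$, and present each basis vector $e_i$ for $n$ rounds. Let $Z_i$ be the sum of the signs in those rounds. The best $u\in\{-1,1\}^d\subset\mathcal U$ has loss $\sum_i(n-|Z_i|)/2\le L$. Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{n/2}$. The expected regret is therefore at least $\frac d2\sqrt{n/2}\ge\sqrt{dL/8}$.

*Part 2.* Let $n=\lfloor\log_2\frac R{4\sqrt d}\rfloor$. For each $i\le\lfloor d/2\rfloor$, start from the interval $[0,1]$ and repeat the following $n$ times. Present $x_t=(s\,e_{2i-1}+e_{2i})/\sqrt2$, where $s$ is the midpoint of the current interval. Keep the lower half if $\epsilon_t=1$, and the upper half otherwise.

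Let $s_i^*$ be the midpoint of the final interval. Every presented point satisfies $\epsilon_t(s-s_i^*)\ge2^{-n-1}$. Set

$$(u_{2i-1},u_{2i})=2^{n+1}\sqrt2\,(1,-s_i^*),$$

and set any remaining coordinate to zero. Then $u$ has zero loss and $\|u\|\le2^{n+2}\sqrt d\le R$. Truncating the sequence at $T$ rounds gives the claim. $\square$
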